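# A sawtooth phase diagram for cooperation among Q-learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meylahn and Schäfer (2026) use a critical discount factor to predict whether two memory-one $\epsilon$-greedy Q-learners spend most of their time cooperating in the prisoner's dilemma. We show that no closed-form refinement of this boundary can be reliable on the whole parameter space. We study a regime in which the discount factor and the costs of cooperating are of the order of a small learning rate $\alpha$, the sucker's loss is a large multiple of $\alpha$, and exploration is constant but sufficiently rare. In this regime we determine the long-run outcome from every initial condition, apart from a small explicit set of parameters. Either win-stay, lose-shift or all-defect occupies almost all of the time, and the boundary between them is a sawtooth. Consequently, in a suitable fixed game, an arbitrarily small relative change in $\alpha$ can reverse the outcome any prescribed number of times. For every rule built from arithmetic, exponentials and logarithms, there is a game and an interval of learning rates on which its macro F1 score exceeds $1/2$ by an arbitrarily small amount at most.

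*Algorithmic Collusion, Q-Learning, Occupation Times, Stochastic Stability*

## 1 Introduction

Pricing algorithms can learn to sustain high prices by punishing deviations (Calvano et al., 2020). If they never stop learning and exploring, such an arrangement is not permanent, and its harm depends on the share of time for which it is in force.

Meylahn and Schäfer (2026) study this share for two Q-learners with a memory of one period. They compare the smallest Q-value gap under win-stay, lose-shift (WSLS) with that under all-defect (AD). This leads them to predict cooperation when the discount factor exceeds
$$\delta^c=\frac{2(T+P-R-S)}{(1-\epsilon)\,[\,2(R-P)+\epsilon(P+S-R-T)\,]}.\tag{1.1}$$
The rule achieves macro F1 scores of about $0.9$ in their simulations. It leaves out the learning rate and the size of the fluctuations, so one might expect a formula that includes them to remove most of the remaining error.

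We show that no such formula works everywhere. We identify a regime, with small discount factors, small learning rates and rare exploration, in which the phase diagram can be derived rigorously. Normalise $T=1$ and $S=0$, and write $\{\cdot\}$ for the fractional part. Outside a small exceptional set, cooperation dominates in this regime exactly when
$$\{P/\alpha\}>2-\delta/\alpha .$$
When the inequality holds, the learners play WSLS nearly all of the time. When it is reversed, they play AD nearly all of the time.

The outcome is therefore not monotone in the learning rate. Nor is it monotone in the payoffs, since raising the payoff from mutual defection can create cooperation. The two phases can be interleaved so finely that any given closed-form boundary does essentially no better than a coin toss. Moreover, WSLS can dominate while its Q-value gap is smaller than that of AD by an arbitrarily large factor.

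The results concern the exact learning process, with independent learners and real-valued Q-tables. The regime lies far from the grid simulated by Meylahn and Schäfer, so it limits how far their boundary can be improved without contradicting their findings.

## 2 Related Literature

**Stochastic stability.** Selecting long-run outcomes by counting rare deviations goes back to Kandori et al. (1993), Young (1993) and Ellison (2000). For memoryless $\epsilon$-greedy Q-learners, Dolgopolov (2024) and Xu and Zhao (2026) show that defection is selected. Xu and Zhao also find that the convergence time is non-monotone in the learning rate. Here the selected outcome itself oscillates. Counting deviations does not suffice for our result, because in the defecting phase the two relevant counts are equal.

**Cooperation with memory.** Bertrand et al. (2025) prove that WSLS is learned under self-play from suitable initial values. Closest to our work, Liu et al. (2026) give conditions under which independent finite-precision learners cooperate with positive limiting frequency as exploration vanishes. Their conditions make a single joint experiment enough to overturn defection. We treat a regime in which many are needed, obtain shares close to one, and locate the transition between the outcomes.

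**Two mechanisms from earlier work.** Banchio and Mantegazza (2022) observed, in a fluid approximation, that Q-learners can return to cooperation simultaneously. Our Lemma A.2 is a pathwise form of this effect. The erosion of a non-experimenting player's Q-values, which drives our Lemma A.5, is used by Xu and Zhao (2026) and in Lemma 2 of Liu et al. (2026).

## 3 Model

We use the model of Meylahn and Schäfer. Players $i\in\{1,2\}$ choose $C$ or $D$ in each period. The *outcome* is the action pair, with player 1's action written first. Player 1 earns $R,S,T,P$ at the outcomes $CC,CD,DC,DD$ respectively, and the game is symmetric. We set $T=1>R>P>S=0$.

The state $s_t$ is the previous outcome. Each player has a table $Q^i(s,a)\in[0,1]$ and updates only the entry just used:
$$Q^i_{t+1}(s_t,a^i_t)=(1-\alpha)Q^i_t(s_t,a^i_t)+\alpha\Big[(1-\delta)r^i_t+\delta\max_aQ^i_t(s_{t+1},a)\Big].$$
The bracketed term is the *target*. The *greedy* action is the one with the larger entry, with ties going to $D$. In every period, each player independently *experiments*, meaning that she takes the other action, with probability $q=\epsilon/2$. A period in which both experiment is a *double*.

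The greedy actions define the strategy profile. Under AD both players defect in every state. Under grim trigger (GT) they cooperate only in state $CC$, and under WSLS they cooperate in states $CC$ and $DD$.

For a profile or a state $X$, let $\underline O(X)$ be the lower limit, as the horizon grows, of the fraction of periods spent in $X$. Using lower limits makes our results independent of the conjecture of Meylahn and Schäfer that these fractions converge.

## 4 Theoretical Analysis

We measure the parameters in units of the learning rate:
$$P=p\alpha,\qquad \delta=x\alpha,\qquad 1-R=u\alpha .$$

**Theorem 4.1 (Sawtooth Phase Diagram).** *There are absolute constants $p_0$ and $M_*$ with the following property. Let $\mathcal P$ be a compact subset of*
$$\{(p,x,u):\ p\ge p_0,\ \ u>0,\ \ 1+u<x<2,\ \ p\notin\mathbb Z,\ \ p+x\notin\mathbb Z\}.$$
*Then there are $\alpha_0,A>0$ such that, for $(p,x,u)\in\mathcal P$, $\alpha<\alpha_0$, $\gamma>0$ and all sufficiently small $\epsilon>0$, the following hold almost surely from every initial condition.*

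*(a) If $\{p\}>2-x$, then $\underline O(\mathrm{WSLS})$ and $\underline O(CC)$ are at least $1-\gamma$.*

*(b) If $\{p\}<2-x$ and*
$$\big|(R-\delta)(1-\alpha)^j-(1-\delta)P\big|>M_*\alpha^2\quad\text{for all integers }j\ge0,\tag{4.1}$$
*then $\underline O(\mathrm{AD})$ and $\underline O(DD)$ are at least $1-A\alpha$.*

*The threshold for $\epsilon$ is uniform over $\mathcal P$ and over $\alpha$ in any compact subset of $(0,\alpha_0)$.*

Condition (4.1) excludes a fraction of order $1/p$ of the learning rates, as shown in Appendix B. Throughout the regime $\delta^c\approx(p+u)\alpha$ exceeds $\delta$, so (1.1) always predicts defection. The Q-value gap of AD is about $p/(x-u)$ times that of WSLS.

Appendix A contains the proof, which rests on three observations.

First, a reversal of Q-values in a cooperative state of WSLS repairs itself. What destroys WSLS is a reversal in a punishment state, $CD$ or $DC$, although these states have the larger gap. Once punishment is lost, repeated exploitation erodes cooperation in state $CC$. Condition (4.1) rules out a numerical coincidence at the end of this erosion.

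Second, to overturn mutual defection in a state, the players need several doubles in that state within a span of order $1/\alpha$ experiments. The number needed is $n=\lceil p\rceil$ under AD and GT, and $n'=\lceil p+x\rceil$ under WSLS.

Third, the relevant states are visited at different frequencies. This gives the following orders of magnitude.

| Transition | State to be overturned | Frequency of visits | Rate per period |
|---|---|---|---|
| AD to GT | $CC$ | $q^2$ | $q^{n+3}\alpha^{1-n}$ |
| GT to WSLS | $DD$ | $1$ | $q^{n+1}\alpha^{1-n}$ |
| WSLS to AD | $CD$ or $DC$ | $q$ | $q^{n'+2}\alpha^{1-n'}$ |

In case (a) we have $n'=n+2$, and WSLS outlasts AD by a factor of order $1/q$. In case (b) we have $n'=n+1$. The powers of $q$ then agree, and AD outlasts WSLS by a factor of order $1/\alpha$.

## 5 Assessing the Quality of Any Boundary

**Theorem 5.1 (No Better than Chance).** *For every integer $d\ge1$ and $\gamma\in(0,1/8)$, there are fixed values of $R,P,\delta,\epsilon$ and an interval $I$ of learning rates, with endpoints in ratio less than $1+\gamma$, such that the following hold.*

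1. *There are disjoint sets $I_C,I_D\subset I$, each of measure at least $(1/2-\gamma)|I|$, with this property. Almost surely, from every initial condition, $\underline O(\mathrm{WSLS}),\underline O(CC)\ge1-\gamma$ for $\alpha\in I_C$, and $\underline O(\mathrm{AD}),\underline O(DD)\ge1-\gamma$ for $\alpha\in I_D$.*
2. *Every prediction of cooperation or defection that changes at most $d$ times along $I$ is wrong on a subset of $I_C\cup I_D$ of measure at least $(1/2-\gamma)|I|$.*

The proof is in Appendix B. In particular, the outcome reverses more than $d$ times along $I$. All the outcome labels used by Meylahn and Schäfer agree on $I_C\cup I_D$.

Call a rule *closed-form* if it is given by finitely many inequalities between expressions built from $R,P,\delta,\epsilon,\alpha$ and real constants using arithmetic, roots, exponentials and logarithms. The real exponential field is o-minimal (Wilkie, 1996). In an o-minimal structure, the members of a definable family of subsets of $\mathbb R$ have a uniformly bounded number of components (van den Dries, 1998, Chapter 3). Each closed-form rule therefore changes at most some number $d$ of times as $\alpha$ varies, whatever the other parameters are.

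By Theorem 5.1, there is an interval on which such a rule has accuracy at most $1/2+\gamma$ for uniformly distributed $\alpha$. The same bound holds for its macro F1 score. Indeed, let $a$ and $b$ be the correctly classified masses of the two classes, and let $e=1-a-b$. Concavity gives
$$\frac12\Big(\frac{2a}{2a+e}+\frac{2b}{2b+e}\Big)\le a+b .$$

## 6 Conclusion

In the regime studied here, the relative stability of equilibria does determine occupation times, as Meylahn and Schäfer propose. That stability, however, is governed by the punishment states and by integer numbers of experiments. The resulting boundary has arbitrarily many teeth, so no closed-form rule can follow it.

We have not determined the outcome in case (b) when (4.1) fails, and we have not computed the thresholds for $p$, $\alpha$ and $\epsilon$. Whether similar oscillations occur for patient learners remains open.

## A Proof of Theorem 4.1

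### A.1 Notation and elementary facts

Put $\eta=\alpha^{3/2}$, $N=\lceil\alpha^{-2}\rceil$ and $w=\lceil q^{-1.1}\rceil$. We choose $p_0$ after all other absolute constants, then take $\alpha$ small, and then take $q$ small.

Constants in $O,\Omega,\Theta$ may depend on $\mathcal P$. Those in $O_\alpha,\Omega_\alpha$ may also depend on $\alpha$, uniformly for $\alpha$ bounded away from zero. The notation $o(\cdot)$ refers to $q\to0$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability smaller than every power of $q$.

*Block* $s$ consists of the four entries $C_i=Q^i(s,C)$ and $D_i=Q^i(s,D)$. It changes only at visits to $s$. Write $V_i(s)=\max(C_i,D_i)$ and $\mu_i=\min(C_i,D_i)$. We name updates and targets by the payoff received. For example, an $S$-update changes $C_i$ after player $i$ has cooperated alone.

The targets lie in the following intervals:
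$$S:[0,2\alpha],\qquad P:[P-\tfrac\eta2,\,P+2\alpha],\qquad R:[1-3\alpha,\,R+\tfrac\eta2],\qquad T:[1-\delta,\,1].$$
Every outcome has conditional probability at least $q^2$, so every entry is updated infinitely often. After an almost surely finite time we therefore have $D_i\ge P-\eta$ and $C_i\le R+\eta$ permanently. We assume this from now on. We also use three immediate facts.

- **(F1)** The minimum $\mu_i$ can increase only when player $i$ experiments at that block.
- **(F2)** An $S$-update lowers $C_i$ by at least $\alpha^2$ if $C_i\ge3\alpha$. It lowers $C_i$ by at least $(p-3)\alpha^2$ if $C_i\ge P-\alpha$, which holds whenever $C$ is greedy for $i$.
- **(F3)** W.o.p., each state is visited in any given stretch of $q^{-2.1}$ periods.

The *stack* of $s$ is the sequence of pairs of experiment indicators used at successive visits to $s$. From any stopping time onwards, the four stacks are independent i.i.d. sequences.

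A visit with an experiment is *isolated* if only one player experiments and it directly follows at least $N$ experiment-free items of its stack. Otherwise it is *crowded*. A stack is *$k$-regular* for $H$ visits if, among its first $H$ items:

- any $w$ consecutive items include at most $k$ crowded ones;
- any $\lceil q^{-1.05}\rceil$ consecutive items include at least $2N$ experiments by each player.

Group the experiments into clusters separated by at least $N$ experiment-free items. A cluster with $j$ crowded visits has at least $j+1$ experiments, unless it starts among the first $N$ items, in which case it has at least $j$. A given window of $w$ items therefore has more than $k$ crowded visits with probability $O_\alpha(q^{0.9(k+1)})$. The second requirement holds w.o.p. in each window. For fixed $k\ge1$, it follows that
$$\Pr(\text{not $k$-regular for $H$ visits})\le Hq^{3k/4}.\tag{A.1}$$
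Likewise, a stack is $0$-regular for $w$ visits with probability $1-o(1)$.

### A.2 Persistence of low and high blocks

For $M\ge3$, and with all inequalities required for both players, call a block

- *$M$-low* if $C_i\le M\alpha$ and $D_i\le P+M\alpha$;
- *$M$-high* if $1-M\alpha\le C_i\le R$ and $1-M\alpha\le D_i\le1-\delta+\eta$;
- *locked* if $D_i<C_i$ and $D_i\le1-5\alpha$.

In this subsection $M$ and $k$ are $O(1)$.

**Lemma A.1.** *An $M$-low block with a $k$-regular stack stays $(M+k+2)$-low up to and including the first time its greedy pair differs from $DD$. If $M+k+3\le p$, its greedy pair stays $DD$.*

*Proof.* While the greedy pair is $DD$, the entry $C_i$ is updated at the experiments of $i$, with target at most $2\alpha$ except at doubles. Doubles in the last $w$ visits contribute at most $k\alpha$. Earlier ones contribute at most $(1-\alpha)^N$ in total.

Similarly, $D_i$ has target at most $P+2\alpha$ unless the opponent experiments. At most $k+1$ of the last $N$ visits contain an experiment, and earlier experiments contribute at most $(1-\alpha)^{N-k-1}$. The last claim follows from $(p-1)\alpha<P-\eta$. ∎

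**Lemma A.2.** *There is $M'=M'(M,k)$ with the following property. Suppose all entries of a block are at least $1-M\alpha$ at the start of a stretch containing at most $k$ crowded visits. Assume that one of these conditions holds:*

*(i) the stretch contains at most $1/(M'\alpha)$ experiments;*

*(ii) for some $y$, all $R$-targets are at least $y$, and $D_1,D_2\le y-\alpha-\alpha^2$ whenever the greedy pair is $CC$.*

*Then all entries stay at least $1-M'\alpha$, and the greedy pair never differs from $CC$ for more than $M'$ consecutive visits. Under (ii), every isolated experiment finds the greedy pair at $CC$, and only a crowded visit can move it away from $CC$.*

*Proof.* Define the *deficits* $a_i=(1-C_i)/\alpha$ and $b_i=(1-D_i)/\alpha$. While these are $O(1)$, an $S$- or $P$-update raises a deficit by $1-O(\alpha)$. An $R$- or $T$-update changes it by $O(\alpha)$.

*Step 1. If all deficits are at most an integer $m\ge4$, the greedy pair becomes $CC$ within $25m$ experiment-free visits.*

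Suppose not, and let $d$ be the number of outcomes $DD$ in these visits. Player $i$ receives $S$ only when $a_i<b_i$. Hence, while there have been $j$ outcomes $DD$, she has received $S$ at most $m+j+1$ times. This gives $25m\le d+2(m+d+1)$, so $d\ge7m$.

At the last $DD$ we have $a_i\ge b_i\ge d-1-O(\alpha)$. Each player has therefore already received $S$ at least $d-1-m$ times.

After the third $DD$ we have $b_i>2$, so $T$-updates raise $D_i$. From then on, at most one other outcome separates consecutive outcomes $DD$. To see this, suppose a $DD$ is followed by $DC$. Player 1 still prefers $D$ afterwards. Player 2 had $C_2\le D_2$ before these two updates, and $C_2$ received the smaller target, so she prefers $D$ again.

Counting asymmetric outcomes now gives $2(d-1-m)\le2(m+3)+d-3$. Thus $d\le4m+5$, a contradiction.

*Step 2.* Cut the stretch into *episodes* at the times when the greedy pair is $CC$. An episode of bounded length has at most $k+1$ visits with experiments. By Step 1, its length is therefore bounded in terms of $k$ and its largest initial deficit.

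Call an episode *heavy* if it contains a crowded visit, or a visit whose greedy pair or outcome is $DD$. Outside heavy episodes, $D_i$ receives only $T$-updates, and $C_i$ receives an $S$-update only when $a_i<b_i$. A bound $m\ge4$ on the deficits thus grows by at most one between consecutive heavy episodes. By induction over time, it suffices to show that there are at most $k+14$ heavy episodes.

Under (ii), the greedy pair $CC$ survives experiment-free visits. After $N$ such visits it is $CC$, with $C_i\ge y-\alpha^4$, so it also survives an isolated experiment. There are therefore at most $k+1$ heavy episodes.

Under (i), every completed heavy episode without a crowded visit contains an outcome $DD$. Indeed, if one player experiments at the greedy pair $DD$, she prefers $D$ at the next two visits, and her opponent prefers $D$ at one of them at least. If such an episode starts from the greedy pair $CC$, it therefore raises the deficits of both $\mu_1$ and $\mu_2$ by at least $1/2$.

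By (F1), these deficits fall only at experiments, by at most $M'\alpha$ each time, and hence by at most one in total. After twelve such episodes, $\mu_i\le1-5\alpha$ for the rest of the stretch. Then (ii) holds with $y=1-3\alpha$. Allowing for the initial episode, the crowded visits and the first experiment after that time gives at most $k+14$ heavy episodes. ∎

**Lemma A.3.** *Suppose blocks $CD$ and $DC$ remain $O(1)$-low. Let $s=CC$, or let $s=DD$ and suppose also that block $CC$ remains $O(1)$-high.*

*(a) If $s$ is $M$-high and its stack is $k$-regular, then it stays $M''(M,k)$-high, and the conclusions of Lemma A.2(ii) hold.*

*(b) If $s$ is locked, it becomes $4$-high within $w$ visits with probability $1-o(1)$.*

*Proof.* The $T$-targets lie in $[1-\delta,1-\delta+\eta]$. While block $CC$ is $O(1)$-high, the $R$-targets lie in $[R-\eta,R]$. The upper bounds in the definition of a high block therefore persist. Since $x>1+u$, condition (ii) holds with $y=R-\eta$, and Lemma A.2 covers the next $w$ visits.

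These visits include a run of $3\lceil q^{-1.05}\rceil$ with no crowded visit. After its first experiment the greedy pair stays $CC$, and each $D_i$ receives at least $N$ further updates, all of type $T$. Just before a later isolated experiment the block is $4$-high. Restarting there adds at most one crowded visit, and repeating the argument proves (a).

For (b), take the stack to be $0$-regular for $w$ visits. The first $N$ visits keep the block locked and give $C_i\ge R-2\eta$. The same argument then applies, and the first $S$-update brings $C_i$ below $R$. ∎

### A.3 Steering the process

A *control* acts on a chosen set of blocks. At each visit to one of them, depending on the past, it forbids experiments, *forces* an outcome, or *requests* a lone experiment from a named player.

A path *obeys* the control if the forced outcomes occur, all other experiments at these blocks are requested ones, and no block has $\lceil1/q\rceil$ consecutive unanswered requests.

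**Lemma A.4.** *Suppose every obedient path reaches a goal within $O_\alpha(1/q)$ visits to the controlled blocks, with at most $f$ forced outcomes. Then the goal is reached within that many visits with probability $\Omega_\alpha(q^{2f})$.*

*Proof.* Consider the law under which the control is always obeyed, and each answer at a block is placed uniformly among its next $\lceil1/q\rceil$ requests. Each answer has probability at most $q$ under this law. Up to the goal, the likelihood ratio of the true law to this law is thus at least $q^{2f}(1-q)^{O_\alpha(1/q)}$. ∎

We use three controls.

**Sorting.** Whenever the greedy pair is $DD$, request an experiment from a player with $C_i>3\alpha$, if there is one. Forbid all other experiments. Until the greedy pair becomes $CC$, no outcome is $CC$, and by (F2) at most $2\alpha^{-2}$ outcomes differ from $DD$. Within $O_\alpha(1/q)$ visits, either the greedy pair is $CC$ or the block is $3$-low.

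**Locking.** From the greedy pair $CC$, force $DD$ six times and then $CC$ once. This gives $D_i\le1-5\alpha$. If $C_i\ge1/2$, the order $D_i<C_i$ is preserved. Otherwise $D_i$ gains at most $18\alpha^2$, while $C_i$ gains at least $\alpha/3$. The block is therefore locked. Without experiments it stays locked, and after $N$ visits $V_i\ge1-4\alpha$.

**Pushing.** Take a level $y$ such that $\mu_2<y-\alpha$ and such that, at the greedy pair $CC$, player 2's $R$-targets are at least $\min(C_2,y)+\alpha^3$. Request an experiment from player 1 whenever the greedy pair is $CC$ and $C_2\ge y$. Forbid all other experiments. The level $y=1-3.5\alpha$ is always available after forcing $DC$ six times.

To analyse pushing we use two hypotheses, required throughout the control.

- **(H1)** For some $\lambda$, we have $C_1<\lambda$, and player 1's $T$-targets are at least $\min(D_1,\lambda)+\eta$.
- **(H2)** For some $\pi\in[P-\alpha,P+2\alpha]$ and an absolute constant $Z\ge1$, either player 2's $P$-targets lie in $[\pi,\pi+Z\alpha^2]$, or the block is $DD$ and $\pi=P$.

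Under (H2), call a visit *ready* if the greedy pair is $DD$ and $C_2\le\pi+2Z\alpha^2$. Call the block *broken* if $C_2\le\min(D_2,\pi)$. Three consequences follow.

- An experiment-free visit with greedy pair $DD$ that is not ready lowers $D_2$ by at least $\alpha^3$.
- An outcome $DC$ at a ready visit breaks the block, by (F2) and the choice of $p_0$.
- A broken block stays broken until it produces the outcome $CC$, since an update leaves $D_2$ at least $\min(D_2,\pi)$.

**Lemma A.5.** *Consider a path obeying the pushing control. Under (H1), an outcome $DD$ occurs in every $O_\alpha(1/q)$ visits. Under (H1) and (H2), a ready visit occurs within $O_\alpha(1/q)$ visits.*

*Proof.* A *spell* is a maximal run of visits at which player 2 prefers $C$. During a spell $D_2=\mu_2$ is constant. An answered request cannot end the spell, since $\mu_2<y-\alpha$ by (F1).

By (H1), player 1 prefers $D$ after at most $1/(\alpha\eta)$ answered requests, and she keeps that preference for the rest of the spell. By (F2), the spell then ends within $\alpha^{-2}$ visits, with greedy pair $DD$. At most $\alpha^{-4}$ visits are needed to restore $C_2\ge y$ after each answer, so a spell lasts $O_\alpha(1/q)$ visits. Between spells, at most $\alpha^{-2}$ outcomes are $CD$ and the rest are $DD$. This proves the first claim.

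Until a visit is ready, the $DD$ following each spell takes $\mu_2$ at least $\alpha^3$ below its value during that spell. By (F1), there are at most $\alpha^{-3}+1$ spells. Each run of outcomes $DD$ has length at most $\alpha^{-3}$. This proves the second claim. ∎

Under (H1) and (H2) we can therefore *tear down* a block. Force $DC$ six times, push until a visit is ready, force $DC$ once more, and then sort. The block stays broken during sorting, so it ends $3$-low.

### A.4 Return from an arbitrary state

For a constant $M_0$, define three sets of tables, which we call *cores*.

- In $\mathcal A$, all blocks are $M_0$-low.
- In $\mathcal G$, block $CC$ is $M_0$-high and the others are $M_0$-low.
- In $\mathcal W$, blocks $CC$ and $DD$ are $M_0$-high and the others are $M_0$-low.

**Lemma A.6.** *There are absolute constants $M_0,K_0$ such that, from any starting point, a core is reached within $q^{-K_0}$ periods with probability at least $q^{K_0}$.*

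*Proof.* Call a block *finished* once the procedure below has made it $3$-low or $4$-high. Assume for now that the stack of each finished block is $k_0$-regular for the next $q^{-5}$ visits, with $k_0=4000$. By Lemmas A.1 and A.3, finished blocks stay $M_0$-low or $M_0$-high for an absolute $M_0$. Instructions to sort or tear down a finished block are skipped.

*Step 1.* Sort $DC$ and then $CD$. If both become low, go to Step 5. Otherwise stop as soon as one has greedy pair $CC$. By symmetry, suppose it is $DC$. Lock it and let $N$ experiment-free visits pass.

*Step 2.* Control all four blocks, forbidding experiments at $DC$ and $CD$. Since $V_1(DC)\ge1-4\alpha$, (H1) holds with $\lambda=R+2\eta$. At block $CC$, force $DC$ six times and then push. Meanwhile, sort block $DD$.

State $DC$ leads to $CC$, and state $CD$ repeats at most $\alpha^{-2}$ times. By Lemma A.5, each absence from state $DD$ thus lasts $O_\alpha(1/q)$ periods. Sorting causes only $O_\alpha(1)$ absences.

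If $DD$ becomes low, go to Step 4. Otherwise lock it and let $N$ experiment-free visits pass, which causes $O_\alpha(1)$ further absences. Now $V_2(DD)\ge1-4\alpha$, so (H2) holds with $Z=8$. Tear down $CC$, forbidding experiments elsewhere. The whole step takes $O_\alpha(1/q)$ periods.

*Step 3.* Block $CC$ is low, so the $R$-targets are at most $1-(x+u)\alpha+O(\alpha^2)$. Force $CD$ six times at block $DD$. Then (H1) holds there with $\lambda=1-\delta-2\eta$, and (H2) holds with $\pi=P$. Tear down $DD$.

*Step 4.* Block $DD$ is low, so (H2) holds with $Z=2(M_0+1)$. At block $DC$, player 1's $T$-target is at least $1-\delta+\delta D_1$, because the next state is again $DC$. Hence (H1) holds with $\lambda=R+2\eta$. Tear down $DC$, and then tear down $CD$ with the players' roles exchanged.

*Step 5.* Blocks $DC$ and $CD$ are low. Sort $CC$. If it is then low, the operation in Step 3 brings us to $\mathcal A$. Otherwise lock it, make it high using Lemma A.3(b), and sort $DD$. Either $DD$ is then low and we are in $\mathcal G$, or we lock it, make it high and reach $\mathcal W$.

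There are fewer than twenty operations, counting Step 2 as one. By Lemmas A.3 and A.4 and (F3), each has conditional probability at least $q^{100}$ of either succeeding within $q^{-4}$ periods or revealing a failure of regularity. By (A.1), such a failure has total probability $O(q^{2995})$. Subtracting this from $q^{2000}$ proves the lemma. ∎

### A.5 Collapse after punishment is lost

**Lemma A.7.** *For every absolute constant $M_1$ there is an absolute constant $M_*$ with the following property. Suppose blocks $CC$ and $DD$ are $M_1$-high, block $CD$ is $M_1$-low, and block $DC$ is locked with $D_i=O(\alpha)$. If (4.1) holds, then block $CC$ becomes $3$-low within $q^{-4}$ periods with probability at least $1/2$.*

*Proof.* Take $M_2=M'(M_1,0)\ge4$ and $H_0=\lfloor1/(4M_2\alpha q)\rfloor$. The *first phase* lasts until $w$ periods have passed, or until $H_0$ periods have been spent outside state $CC$.

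*Step 1: the other blocks.* With probability $1-O(\alpha)-o(1)$, all stacks are $0$-regular for $w$ visits, and those of $DD$ and $DC$ each have at most $1/(M_2\alpha)$ experiments in their first $H_0$ items. Call a violation an *accident*.

Without accidents, the following hold during the first phase. Block $CD$ stays $O(1)$-low with greedy pair $DD$. Block $DD$ satisfies Lemma A.2(i). Block $DC$ keeps $D_i<1/2$ and greedy pair $CC$, and has $C_i\ge1-5\alpha$ after its first $N$ visits. As all experiments are isolated, every absence from state $CC$ lasts at most $M_3=6M_2+10$ periods.

From now on, entries refer to block $CC$. We have $D_2\le1-\delta+\eta$, and (H2) holds with
$$\pi=(1-\delta)P+\delta(1-M_2\alpha),\qquad Z=2M_2 .$$
After $N$ visits to $DC$, (H1) holds with $\lambda=R+2\eta$, and player 2's $S$-targets lie in $[\delta-10\alpha^2,\delta]$.

Call a visit to $CC$ *transient* if it is not ready and its greedy pair is not $CC$. Until an experiment occurs at a transient visit, $R$-updates occur only at the greedy pair $CC$, with target $(1-\delta)R+\delta C_i$. Hence $C_i\le R$ persists, and only an experiment can move the greedy pair away from $CC$.

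By (F2) and (H2), there are then only $O_\alpha(1)$ transient visits between successive experiments at this block. W.o.p. there are at most $q^{-0.2}$ experiments in the first phase. The probability that one occurs at a transient visit is thus $o(1)$. We count this as an accident too.

*Step 2: breaking the block.* Push block $CC$ with $y=R-\alpha^2$, and also request an experiment from player 2 at every ready visit. We claim that, within the first phase and without accidents, every obedient path breaks the block in $O_\alpha(1/q)$ visits.

Every answered request produces $DC$, so the first $N$ visits to $DC$ take place within this time. Lemma A.5 then gives a ready visit. After that, either an answered request breaks the block, or a new spell starts with $D_2<C_2\le\pi+2Z\alpha^2$.

If this spell starts with greedy pair $DC$, all its outcomes are $DC$. By (F2), the block is broken at its end.

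If it starts with greedy pair $CC$, it ends with some number $j$ of consecutive outcomes $DC$, the first of which is an answered request. This run starts from $C_2\in[R-\alpha^2,R]$. At its end,
$$C_2\le D_2\le\pi+2Z\alpha^2,\qquad\big|C_2-\delta-(R-\delta)(1-\alpha)^j\big|\le10\alpha^2 .$$
If $C_2>\pi$, these bounds contradict (4.1) with $M_*=2Z+10$. The block is therefore broken, which proves the claim.

By Lemma A.4, each attempt succeeds with probability $\Omega_\alpha(1)$, wherever it starts. Repeating attempts shows that, with probability $1-o(1)$, within $q^{-1.05}$ periods the block is broken, an accident occurs, or the first phase ends.

*Step 3: gaining a margin.* Let $H_1=\lfloor H_0/(2M_3)\rfloor$, and suppose there is no accident. Up to the $H_1$-th ready visit there are at most $H_1+O_\alpha(q^{-0.2})$ absences from $CC$, and they take fewer than $H_0$ periods. Once the block is broken it stays broken, and all its visits are ready or transient. Except with probability $o(1)$, the $H_1$-th ready visit therefore occurs within the first phase.

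With probability $1-O(\alpha)$, player 2 experiments at least $1/(20M_2M_3\alpha)$ times at these ready visits. After the first such experiment the block is broken, so $C_2$ receives only $S$-updates. For $p_0$ large enough, we obtain
$$C_2\le2\alpha+e^{-1/(20M_2M_3)}(P+3\alpha)\le P-\alpha .$$

*Step 4: becoming low.* Player 2 now prefers $D$ until the block produces an outcome $CC$, regardless of the other blocks. Such an outcome requires a double, or an experiment at one of at most $\alpha^{-2}$ visits with greedy pair $CD$. With probability $1-o(1)$, neither occurs in the next $w$ visits and the stack is $0$-regular for those visits.

Both entries $C_i$ then receive $N$ further $S$-updates, and a subsequent experiment-free run makes the block $3$-low. Fact (F3) gives the time bound. The total failure probability is $O(\alpha)+o(1)$. ∎

### A.6 Transition probabilities

Let $K_1=2K_0+M_0+10$ and $L=\lceil q^{-K_1}\rceil$. A *cycle* starts in a core and ends at the first visit to a core at least $L$ periods later. By Lemma A.6, its length has exponential tails and is $L+o(L)$, both w.o.p. and in expectation. Put
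$$n=\lceil p\rceil,\qquad n'=\lceil p+x\rceil,\qquad r(j,\nu)=Lq^{j+\nu}\alpha^{1-\nu}.$$

**Lemma A.8.** *The following hold uniformly over starting points in the stated core.*

1. *A cycle from $\mathcal A$ ends in another core with probability $\Theta(r(3,n))$.*
2. *A cycle from $\mathcal G$ ends in another core with probability $O(r(1,n))$, and in $\mathcal W$ with probability $\Omega(r(1,n))$.*
3. *A cycle from $\mathcal W$ ends in another core with probability $O(r(2,n'))$. Under (4.1), it ends in $\mathcal A$ with probability $\Omega(r(2,n'))$.*
4. *For all but $o(L)$ periods in expectation, a cycle from $\mathcal A$ has profile AD and state $DD$, and a cycle from $\mathcal W$ has profile WSLS and state $CC$.*

*Proof.* Say that an initially low block *flips* when its greedy pair first differs from $DD$. Let $\sigma$ be the time of the first flip.

Except with the negligible probability $O(Lq^{2p})$, all stacks are $\lfloor3p\rfloor$-regular for $2L$ visits. Assume this. Until $\min(\sigma,2L)$, low blocks stay $O(1)$-low and high blocks stay $O(1)$-high. A change of core by time $2L$ therefore requires a flip.

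*Step 1: counting experiments.* W.o.p., the number of visits with an experiment is

- $\Theta(Lq^3)$ at block $CC$, starting from $\mathcal A$;
- $\Theta(Lq)$ at block $DD$, starting from $\mathcal G$;
- $\Theta(Lq^2)$ at each of $DC$ and $CD$, starting from $\mathcal W$.

Here the upper bounds hold up to time $\min(\sigma,2L)$, and the lower bounds hold by time $L/2$ unless $\sigma\le L/2$. In all cases every block has $O(Lq)$ experiments. These claims follow from Chernoff bounds and the following observations.

From $\mathcal A$, state $CC$ occurs exactly after doubles.

From $\mathcal G$, entering $CC$ requires a double. Each stay there lasts at most $w$ periods, since an isolated experiment ends it. The asymmetric states are entered only through an experiment or on leaving $CC$. So all but $o(L)$ periods are spent in $DD$.

From $\mathcal W$, Lemma A.3 shows that $O(1)$ experiment-free periods lead to state $CC$ with greedy pair $CC$, where play remains until the next experiment. All but $O(Lq)$ periods are therefore of this kind. Each such period leads to $DC$ with probability $q(1-q)$, and likewise to $CD$.

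*Step 2: upper bounds.* Before $\sigma$, the $S$-targets are $O(\alpha^2)$ and the $P$-targets are $z\alpha+O(\alpha^2)$. Here $z=p$ from $\mathcal A$ or $\mathcal G$, and $z=p+x$ from $\mathcal W$. Put $\nu=\lceil z\rceil$ and $\kappa=\operatorname{dist}(z,\mathbb Z)/4$.

Take $J=\lceil\Lambda/\alpha\rceil$, with $\Lambda=O(1)$ sufficiently large. Once player $i$ has made $J$ experiments at a low block, we have
$$D_i\ge(z-\kappa)\alpha,\qquad C_i\le(d+\kappa)\alpha,$$
where $d$ counts the doubles among her last $J$ experiments there. The first inequality holds because, by regularity, $N$ experiment-free visits have already occurred.

An *alarm* occurs at a block when a player's last $J$ experiments there include $\nu$ doubles, or her first $J$ include at least $p-M_0-1$ doubles. Alarms depend only on that block's stack. By the displayed bounds and the initial bound $C_i\le M_0\alpha$, the first block to flip cannot do so before its alarm.

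Each of a player's experiments is independently a double with probability $q$. The probability of an alarm within $m$ visits with an experiment is therefore at most
$$2mJ^{\nu-1}q^\nu+O_\alpha(q^{p-M_0-1}).\tag{A.2}$$
The second term is negligible by the choice of $L$. With Step 1, this proves the upper bounds in parts 2 and 3.

For part 1, put $k_2=\lfloor p\rfloor-M_0-3$. By Lemma A.1, a block with a $k_2$-regular stack does not flip. If the other three stacks are $k_2$-regular, only $CC$ can flip, and (A.2) gives the bound $O(r(3,n))$. Otherwise, a change of core requires the stack of $CC$ to fail $k_2$-regularity as well. By independence this has probability $O(L^2q^{3k_2/2})$, which is negligible for large $p_0$.

*Step 3: lower bounds.* Let $s$ be $CC$, $DD$ or $DC$, according as the cycle starts in $\mathcal A$, $\mathcal G$ or $\mathcal W$. Let $m$ be the corresponding lower bound from Step 1, and put $\ell=\lfloor\kappa/(\nu\alpha)\rfloor$.

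Split the first $m$ visits to $s$ with an experiment into groups of $4J+\ell$. Call a group *good* if:

- its first $4J$ members are lone experiments, at least $J$ by each player;
- exactly $\nu$ of its last $\ell$ members are doubles;
- each member directly follows at least $N$ experiment-free visits.

Independently of earlier groups, a group is good with probability $\Omega((q/\alpha)^\nu)$. If there has been no earlier alarm, a good group raises the first one at its last double. By (A.2), an earlier alarm has probability $o(1)$. Summing over the $\Omega(\alpha m)$ groups shows that the first alarm arises in this way with probability $\Omega(mq^\nu\alpha^{1-\nu})$.

Independently, the other three stacks are $2K_1$-regular for $2L$ visits with probability $1-o(1)$. No other block then flips. Until $\sigma$, the other blocks stay $M_1$-low or $M_1$-high for an absolute constant $M_1$. This choice of $M_1$ fixes $M_*$ in Lemma A.7.

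At the last double of the good group, both players have
$$C_i\ge\nu\alpha(1-3\alpha)(1-\alpha)^\ell\ge(\nu-2\kappa)\alpha>(z+\kappa)\alpha\ge D_i .$$
Thus block $s$ flips at that moment and is locked. By Step 1, w.o.p. this happens by time $L/2$.

Now apply the strong Markov property at $\sigma$. If $s$ is $CC$ or $DD$, Lemmas A.1 and A.3 show that, with probability $1-o(1)$, it becomes high and all blocks keep their types until time $2L$. The cycle then ends in $\mathcal G$ or $\mathcal W$ respectively.

If $s=DC$, Lemma A.7 makes block $CC$ low before time $L$ with probability at least $1/2$. By Lemma A.1, it stays low until time $2L$ with probability $1-o(1)$. The cycle then ends in $\mathcal A$, the only core in which $CC$ is low.

*Step 4: occupation within a cycle.* With probability $1-o(1)$ there is no flip. This settles part 4 for $\mathcal A$. For $\mathcal W$, Step 1 handles the state and the greedy pair of block $CC$.

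Block $DD$ leaves the greedy pair $CC$ only at crowded visits. Among its $O(Lq)$ visits, the expected number of these is $O_\alpha(Lq^3)$. Each departure, including a possible initial one, lasts $O(1)$ visits, and hence w.o.p. $O(q^{-2.1})$ periods. The expected total is $o(L)$. ∎

### A.7 Long-run shares

By Lemma A.6, a core is reached almost surely. Along any subsequence, let $f_A,f_G,f_W$ be limiting proportions of cycles that start in the three cores.

The numbers of entries to and exits from a core differ by at most one. By the strong law for martingales, each transition count over $k$ cycles differs from the sum of its conditional probabilities by a term that vanishes after division by $k$. Balancing the flows at $\mathcal W$ and at $\mathcal A$ with Lemma A.8 gives
$$f_G\,r(1,n)=O(r(2,n')),\qquad f_A\,r(3,n)=O\big(f_G\,r(1,n)+r(2,n')\big).$$

In case (a) we have $n'=n+2$. Hence $f_G=O_\alpha(q^3)$ and $f_A=O_\alpha(q)$.

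In case (b) we have $n'=n+1$, so $f_G=O_\alpha(q^2)$. The balance at $\mathcal A$ also gives $f_W\,r(2,n+1)=O(r(3,n))$. Since $r(3,n)=\alpha\,r(2,n+1)$, we obtain $f_W=O(\alpha)$.

Cycle lengths have conditional mean $L+o(L)$ and uniformly bounded second moments. The martingale strong law and part 4 of Lemma A.8 therefore turn these proportions into the stated bounds on occupation times. All estimates are uniform over $\mathcal P$ and over $\alpha$ bounded away from zero. ∎

## B Proof of Theorem 5.1

For a large $\Gamma$ and a small $h$, fix
$$P=\Gamma h,\qquad\delta=\tfrac32h,\qquad R=1-\tfrac14h,\qquad I=\big[h/(1+\gamma/10),\ h\big].$$
Writing $v=h/\alpha$, we have $(p,x,u)=(\Gamma v,\,3v/2,\,v/4)$. On $I$ this gives $1+u<x<2$ and $1/2-\gamma/6\le2-x\le1/2$.

Cut $I$ into *teeth* at the points where $p$ is an integer. As $\Gamma\to\infty$, each tooth becomes a vanishing fraction of $I$, and the variation of $x$ across it tends to zero. Also $p$ becomes asymptotically linear in $\alpha$ on each tooth.

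Discard the learning rates for which $p$ or $p+x$ is within $\gamma/100$ of an integer. The remaining triples lie in a compact set $\mathcal P$ that satisfies the conditions of Theorem 4.1 and does not depend on $h$.

For small $h$, a failure of (4.1) implies that
$$\varphi(\alpha)=\frac{\log\big((R-\delta)/((1-\delta)P)\big)}{-\log(1-\alpha)}$$
lies within $2M_*/p$ of an integer. The numerator is constant on $I$. Hence $\varphi$ is monotone, and its derivative varies by a factor close to one across a tooth. Its total variation across each complete tooth tends to infinity as $h\to0$. Condition (4.1) therefore fails on at most a fraction $5M_*/\Gamma$ of each complete tooth.

Let $I_C$ and $I_D$ be the retained learning rates covered by parts (a) and (b) of Theorem 4.1. Choose $\Gamma$ large, and then $h$ small. Each of these sets then fills at least a fraction $1/2-\gamma/2$ of every complete tooth. We may also arrange that any $d+2$ teeth together have measure at most $\gamma|I|$, that $h<\alpha_0$, and that $Ah<\gamma$.

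Finally, choose a single $\epsilon$ using the uniformity in Theorem 4.1. This proves part 1.

A prediction with at most $d$ changes is constant on all but $d$ of the complete teeth. On each tooth where it is constant, it is wrong throughout $I_C$ or throughout $I_D$. Its errors therefore have measure at least $(1-\gamma)(1/2-\gamma/2)|I|\ge(1/2-\gamma)|I|$. This proves part 2. ∎
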